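# Choosing Features for a Policy with $k$ Actions: A $(\log k)^{1/2+o(1)}$ Approximation for Additive Rewards and Independent Binary Features, and a Matching Planted-Clique Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker may measure $s$ of $d$ features before choosing one of $k$ actions. We ask how well the features can be chosen in polynomial time when they are independent and the expected rewards are additive and lie in $[0,1]$. Ranking features by marginal relevance can lose a factor of order $\log k/\log\log k$ of the optimal value, even in this setting. We give an algorithm that loses only $O(\sqrt{\log k\,\log\log k})$, provided the features are binary or take at most polylogarithmically many values in $k$. The exponent $1/2$ is optimal if planted clique requires time $n^{\Omega(\log n)}$: under that hypothesis, no polynomial-time algorithm achieves $o(\sqrt{\log k/\log\log k})$. Both bounds also hold for non-adaptive stochastic probing of a maximum of $k$ nonnegative additive functions, with binary features and a cardinality budget. The previous guarantee for that problem was $O(\log k)$.

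## 1 Introduction

A physician can order only a few of the available tests, and a test is worth ordering only if its result might change the treatment. Whether it might depends on which other tests are ordered. Several mild findings that favor the same treatment can be decisive together, while the same findings spread over different treatments are worth little more than one of them. An advertiser deciding which user attributes to buy faces the same difficulty.

Atan, Zame, Feng and van der Schaar [1] proposed to build personalized policies by scoring the marginal relevance of each feature for each action and keeping the features that score well. They stressed that realistic problems have many actions, and they left open what to do about features that are relevant only jointly. Their theorems bound the error of the estimated scores. They do not bound the value of the resulting policy.

This paper asks how much of the value of the best $s$-feature policy an efficient method can secure. We work in the setting most favorable to marginal relevance: independent features and additive rewards in $[0,1]$. Here the marginal reward tables determine the whole problem, so the difficulty is purely one of selection. Table 1 gives the answer.

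**Table 1.** Worst-case ratio of the optimal value to the value obtained, for features with at most $(\log k)^{O(1)}$ values.

| Method | Ratio |
|---|---|
| Best ranking by marginal scores (Theorems 1 and 4) | $\Theta(\log k/\log\log k)$ |
| Algorithm 1 (Theorem 1) | $O(\sqrt{\log k\,\log\log k})$ |
| Algorithm 1, all nonzero effects equal | $O(\sqrt{\log k/\log\log k})$ |
| Any polynomial-time method, under the planted clique hypothesis, even with equal effects (Theorem 5) | not $o(\sqrt{\log k/\log\log k})$ |

The square root comes from a compression argument. Suppose that many of a patient's findings favor one action. We show that a short list of those findings either leads to a good set of features or determines an affordable set containing nearly all the rest. In the second case, a union bound over the short lists shows that the optimum cannot be much larger than what we have already found.

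The guarantee is multiplicative, so it is informative when the best unpersonalized action has a small expected reward, as with click rates or rare responses. The constants and the degree of the running time are large, and we make no practical claim for the algorithm.

Section 2 discusses related work and Section 3 describes the model. Sections 4 and 5 give the algorithm and its pseudo-code. Section 6 extends it to logged data and to stochastic probing. Section 7 gives the lower bounds and Section 8 concludes. The Appendix contains the proofs.

## 2 Related Work

The closest result is due to Gupta, Nagarajan and Singla [2], who study the probing of independent binary items when the objective is a maximum of $k$ nonnegative additive functions. They give a non-adaptive $O(\log k)$-approximation. By inequality (1) below, this yields the same ratio for our problem with binary features, and we know of no better earlier bound. Their result covers more general constraints, and it holds against the best *adaptive* strategy. They also show that adaptivity can be worth a factor of order $\log k/\log\log k$. We compare directly with the best fixed set of features and go well below that factor.

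Constant ratios are known when the objective is the largest single observation [3] or is submodular [4]. The value of information is not submodular in general, and it is hard to optimize in richer models [5, 6]. Recent work gives guarantees in terms of a submodularity ratio [7] and hardness results for correlated tests [8]. Choosing independent attributes before a two-action decision is studied in [9].

Our analysis uses the fingerprint-and-container scheme of [10–12]. Containers have been built by probabilistic conditioning in [13] and used algorithmically in [14]. Our first container is a common neighborhood, as in algorithms for dense subgraphs [15, 16]. The later ones are level sets of the marginal value of an observation. The threshold in Step A comes from the prophet inequality [17], and the stopping argument in Lemma 3 goes back to [18]. Our hardness proof uses randomized graph products [19], following their application to planted clique in [20].

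## 3 Data

There are $d$ features, each with at most $b$ values, $k$ actions, and a budget $1\le s\le d$. Let $\bar r(a,x)\in[0,1]$ be the expected reward of action $a$ at the feature vector $x$.

**Assumption 1 (Independence).** The features $X_1,\dots,X_d$ are independent.

**Assumption 2 (Additivity).** For each $a$, the function $\bar r(a,\cdot)$ is a sum of functions of single features.

An *item* is a pair $e=(i,v)$ of a feature and one of its values. Put $p_e=\Pr(X_i=v)$, and $p(U)=\sum_{e\in U}p_e$ for a set $U$ of items. We identify $X$ with its set of $d$ realized items, and write $X_S$ for those whose features lie in $S$. Subtracting the minimum of each summand gives
$$\bar r(a,X)=w_a^0+w_a(X),\qquad w_a(Y)=\sum_{e\in Y}w_a(e),$$
where $w_a^0\ge0$ and $\min_v w_a(i,v)=0$. Thus the weights $w_a(i,\cdot)$ are the marginal contrasts $\bar r(a,x_i)-\bar r(a)$ of [1], shifted to be nonnegative.

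The best policy that sees only the features in $S$ has value
$$V(S)=\mathbb E\max_a\mathbb E[\bar r(a,X)\mid X_S].$$
This policy is easy to compute once $S$ is chosen. Our benchmark is $V^*=\max_{|S|\le s}V(S)$. Put $\mu=V(\emptyset)$, which we take to be positive, and $W(S)=\mathbb E\max_a w_a(X_S)$. Then
$$\max\{\mu,W(S)\}\le V(S)\le\mu+W(S).\tag{1}$$

Until Section 6 the probabilities and rewards are given as input. Running time counts arithmetic operations and random draws. For a sufficiently large absolute constant $L_0$, we write
$$L=\max\{\ln k,L_0\},\qquad \ell=\ln L,\qquad \Gamma=\sqrt{L/\ell},\qquad \lambda_0=\ln\big(L\min\{b,s\}\big).$$

## 4 The Algorithm

The algorithm has three steps.

- **A.** Rank the features by a marginal score. This fixes the scale of the problem and reduces it to a few counting problems.
- **B.** In each counting problem, use containers to search for a set of features that reaches a target count with a probability at least proportional to its share of the budget.
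- **C.** Fill the budget with such sets.

### 4.1 Marginal Relevance

Let $M_i=\max_a w_a(i,X_i)$. Let $\sigma(\theta)$ be the sum of the $s$ largest scores $\mathbb E(M_i-\theta)_+$. Choose the first $\theta$ in $\mu,2\mu,4\mu,\dots$ with $\sigma(\theta)\le\theta$. Since $\sum_i\mathbb EM_i\le k\mu$, this takes $O(L)$ doublings.

If $\theta=\mu$, put $S_0=\emptyset$. Otherwise let $S_0$ be the $s$ features with the largest scores at $\theta/2$. We then rescale the rewards so that $\theta=1$.

For each level $\omega\in\{2,1,\frac12,\dots\}$ with $\omega>1/L$, define
$$A_a=\{e:\omega/2<w_a(e)\le\omega\},\qquad f(Y)=\max_a|Y\cap A_a|,\qquad F_\omega(S)=\mathbb Ef(X_S).$$
There are $O(\ell)$ levels. With $h=2/\omega$ we have
$$p(A_a)\le h\le2L\quad\text{for all }a.\tag{2}$$
The function $f$ is monotone and subadditive, and one item changes it by at most $1$. We now fix a level, write $F=F_\omega$, and fix an integer target $t$ with $h\le t\le\lceil46L\rceil$.

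### 4.2 Useful Sets

For a set $B$ of features, let $q(B)=\Pr(f(X_B)\ge t)$.

For a set $U$ of items involving $n$ features, let $\rho=1/(8\max\{1,n/s\})$. A *thinning* of $U$ is a random set $Q$ containing each of these features independently with probability $\rho$. Put $Y=X_Q\cap U$. For any set $T$ of items, define
$$G_U(T)=\mathbb Ef(Y\cup T).$$

We estimate $q$ and $G$ from one sample of polynomial size, drawn in advance. There are $2^d$ sets $B$ and at most $4^{db}$ pairs $(U,T)$, and $f(Y\cup T)-f(T)\in[0,d]$. By Hoeffding's inequality we may therefore assume that, for all arguments at once,
$$|\hat q-q|\le\frac1{8s},\qquad|\hat G-G|\le\frac1{16}.$$
From now on this sample is fixed.

Call $B$ *useful* if $1\le|B|\le s$ and $\hat q(B)\ge3|B|/(8s)$. A useful set has $q(B)\ge|B|/(4s)$. Any other set of at most $s$ features has $q(B)\le|B|/(2s)$.

### 4.3 Containers

The search for a useful set is confined to the features not yet selected, which we call *available*. Put $m(\lambda)=192\,t\,e^\lambda$. Let $\lambda_1$ be the first term of $\lambda_0,2\lambda_0,4\lambda_0,\dots$ that is at least $\sqrt{L\ell}$. Divide the items of available features into classes:

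- the *rare* class, where $sp_e<m(\lambda_0)$, with parameter $\lambda=\ell/8$;
- a *middle* class for each term $\lambda<\lambda_1$ of the sequence, where $m(\lambda)\le sp_e<m(2\lambda)$, with parameter $\lambda$;
- the *common* class, where $sp_e\ge m(\lambda_1)$.

Let $B_a$ be the set of features of the common items in $A_a$.

Now fix the rare class or a middle class, and put
$$m=m(\lambda),\qquad\kappa=\sqrt{L\lambda/t},\qquad N=\lceil\kappa/\lambda\rceil+1.$$
A *witness* is a set $I$ of items of the class that have distinct features and all lie in one $A_a$. Let $\nu(T)$ be the number of actions with $T\subseteq A_a$.

The following procedure maintains a container $U$ and a discard pile $D$, initially empty. To *trim* is to take every feature whose items in $U$ have total probability below $m/s$ and move those items to $D$.

**Procedure Contain$(I)$.**

1. Start with $T_0=\emptyset$. While some $e\in I\setminus T_0$ has $\nu(T_0\cup\{e\})<e^{-\kappa}\nu(T_0)$, add it to $T_0$. Let $U$ consist of the items $e$ of the class that share no feature with $T_0$ and satisfy $\nu(T_0\cup\{e\})\ge e^{-\kappa}\nu(T_0)$.
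2. For $j=1,\dots,N$:
   - Trim. If $\hat G_U(\emptyset)>5t$, raise an *alarm* at $U$ and stop.
   - Start with $T_j=\emptyset$. While some $e\in(I\cap U)\setminus T_j$ has $\hat G_U(T_j\cup\{e\})-\hat G_U(T_j)<\frac12$, add it to $T_j$.
   - Keep in $U$ only the items that share no feature with $T_j$ and for which this increment is at least $\frac12$.
3. Trim, and return the set $B$ of features of $U$.

The *fingerprint* of the run is $\mathbf T=(T_0,\dots,T_N)$. The sets $B$ and $D$ depend on the witness only through its fingerprint.

### 4.4 The Guarantee

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 runs in time polynomial in $d,b,k$. With probability at least $9/10$ it returns a set $S$ with $|S|\le s$ and $V(S)\ge V^*/\alpha$, where*
$$\alpha=O\big(\min\{s,\ L/\ell,\ \lambda_0\Gamma\}\big).$$
*If all nonzero weights $w_a(e)$ are equal, then $\lambda_0\Gamma$ can be replaced by $\lambda_0\Gamma/\ell$.*

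The first two terms come from Step A alone. If $b$ or $s$ is at most $(\log k)^{O(1)}$, then $\lambda_0=O(\ell)$ and the third term gives the bounds in Table 1. No lower bound on the probabilities $p_e$ is needed.

## 5 Pseudo-code for the Algorithm

**Procedure Search.** Return the first useful set found below, or fail if none is found.

1. Test each $B_a$.
2. Draw polynomially many copies of $X$, ignoring those with $f(X)>6L$. For each remaining copy and each rare or middle class, run Contain on every witness $I\subseteq X$.
   - If it returns $B$, test $B$.
   - If it raises an alarm at $U$, draw polynomially many thinnings $Q$ of $U$. Cut each into $\lceil|Q|/s\rceil$ groups of at most $s$ features, and test the groups.

A retained copy contains at most $k2^{6L}=k^{O(1)}$ witnesses in each class, so Search takes polynomial time.

**Algorithm 1.**

1. Compute $S_0$ and rescale.
2. For each level $\omega$ and target $t$, start with $S=\emptyset$ and repeatedly run Search on the features outside $S$.
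   - If Search fails, record $S_{\omega,t}=S$ and stop this loop.
   - If it returns $B$ with $|B|\ge s/2$, record $S_{\omega,t}=B$ and stop this loop.
   - Otherwise add $B$ to $S$. If now $|S|\ge s/2$, record $S_{\omega,t}=S$ and stop this loop.
3. Estimate each score $\frac\omega2F_\omega(S_{\omega,t})$ to within $\frac14$. Return the set with the largest estimate if that estimate is at least $1$. Otherwise return $S_0$.

## 6 Extensions: Logged Data and Stochastic Probing

Suppose that, as in [1], we are given only independent records $(X,A,R^{\rm obs})$ with rewards in $[0,1]$. The action is drawn from an unknown logging policy $p_0(\cdot\mid X)$ and is independent of the potential rewards given $X$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $p_0(a\mid x)\ge\eta$ for all $a,x$. Using a number of records and an amount of time polynomial in $d,b,k,1/\eta,1/\varepsilon$, one can construct a policy on at most $s$ features whose value is at least $V^*/\alpha-\varepsilon$ with probability at least $4/5$. Here $\alpha$ is as in Theorem 1.*

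In the probing problem of [2], unmeasured features contribute nothing, so the objective is $W$. The weights may then be arbitrary nonnegative numbers.

**Theorem 3.** *For independent binary features, maximizing $W(S)$ subject to $|S|\le s$ has a randomized polynomial-time $O(\sqrt{L\ell})$-approximation. If all nonzero weights are equal, the ratio is $O(\sqrt{L/\ell})$.*

## 7 Lower Bounds

### 7.1 Filters

A *filter* scores each feature using only that feature's distribution and its table of marginal contrasts, in a way that does not depend on the names of the actions. It keeps the $s$ highest-scoring features and breaks ties at random. We allow the scoring function to be tuned to the instance.

**Theorem 4.** *For infinitely many $k$, there is an instance satisfying Assumptions 1 and 2, with $b=s\le\ln k$, on which every filter has $\mathbb EV(S)=O(V^*\log\log k/\log k)$.*

Thus Step A is an optimal filter up to a constant factor, and Algorithm 1 does strictly better.

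### 7.2 Polynomial-Time Algorithms

For $0<\delta<1/2$, the planted clique problem $\mathrm{PC}_\delta$ is to distinguish, with bounded error, the random graph $G(n,\frac12)$ from the same graph with a clique planted on $\lceil n^\delta\rceil$ vertices. The best known algorithms take time $n^{\Theta(\log n)}$. The hypothesis in Table 1 is that, for some $\delta$ and some $\varepsilon>0$, time $n^{\varepsilon\log n}$ does not suffice. This is essentially the hypothesis of [20].

**Theorem 5.** *Suppose that a randomized polynomial-time algorithm achieves ratio $\alpha(k)$ for $V$, or for $W$, with probability at least $2/3$, on all instances satisfying Assumptions 1 and 2 with binary features and equal nonzero weights.*

1. *If $\alpha$ is bounded, then every $\mathrm{PC}_\delta$ can be solved in randomized polynomial time.*
2. *If $\alpha(k)=o(\sqrt{\log k/\log\log k})$, then every $\mathrm{PC}_\delta$ can be solved in randomized time $n^{\varepsilon\log n}$ for every $\varepsilon>0$.*

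## 8 Conclusion

Features can be jointly relevant to a decision even when no reward contains an interaction. For independent features with polylogarithmically many values and additive rewards, exploiting this lowers the approximation ratio from $(\log k)^{1-o(1)}$ to $(\log k)^{1/2+o(1)}$. Under the planted clique hypothesis the exponent cannot be lowered further. A factor of $\log\log k$ remains between our bounds for unequal weights. We also do not know whether the dependence on $\min\{b,s\}$ is necessary.

## Appendix

Lemma 1 is quoted from the literature. We prove Lemmas 2–5 and then the theorems.

We use two elementary bounds, for $\beta>0$. A sum $Z$ of independent variables in $[0,1]$ satisfies $\mathbb Ee^{\beta Z}\le\exp((e^\beta-1)\mathbb EZ)$. Any finite family satisfies $\mathbb E\max_jZ_j\le\beta^{-1}\ln\sum_j\mathbb Ee^{\beta Z_j}$. With (2), these give
$$\mathbb Ee^{f(X)}\le e^{5L},\qquad\mathbb Ef(X)\le5L.\tag{3}$$

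**Lemma 1 (Boucheron, Lugosi and Massart [21]).** *Let $Z\ge0$ be a function of independent variables. Suppose there are functions $Z_i$, not depending on the $i$-th variable, with $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Then $\mathbb Ee^{\beta Z}\le\exp((e^\beta-1)\mathbb EZ)$ for all $\beta$.*

**Lemma 2.** *After rescaling, $V(S_0)\ge\frac12$. Every $S$ with $|S|\le s$ satisfies*
$$W(S)\le2+\min\{2s,3L/\ell\}\qquad\text{and}\qquad W(S)\le5+\sum_\omega\omega F_\omega(S).$$

**Proof.** If $\theta=\mu$, then $V(S_0)=1$. Otherwise $\sum_{i\in S_0}\mathbb E(M_i-\frac12)_+>\frac12$. Let $\pi$ be the probability that $M_i\le\frac12$ for all $i\in S_0$. Counting the excess over $\frac12$ only when exactly one feature exceeds it gives
$$W(S_0)\ge\mathbb E\max_{i\in S_0}M_i\ge\tfrac12(1-\pi)+\pi\sum_{i\in S_0}\mathbb E(M_i-\tfrac12)_+\ge\tfrac12.$$

Weights above $2$ contribute at most $2\sum_{i\in S}\mathbb E(M_i-1)_+\le2$ to $W(S)$. The other weights contribute at most $2s$. Halving them and applying the elementary bounds with $\beta=\ell$ shows that they also contribute at most $2(L+L/2)/\ell$.

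For the last claim, multiply the weights that are at most $1/L$ by $L$ and take $\beta=1$. These weights contribute at most $(L+(e-1)L)/L<3$. Every weight in $(1/L,2]$ belongs to some level. ∎

**Lemma 3.** *Suppose that $|B|\le s$ and $B$ is not useful. Then:*

1. *$F(B)\le2t$, and $\mathbb Ee^{\beta f(X_B)}\le\exp(2te^\beta)$ for all $\beta>0$.*
2. *If $|B|\le se^{-\lambda}$ with $\lambda\ge2$, then $\mathbb E\exp(\lambda f(X_B)/(2t))\le e^\lambda$.*

**Proof.** Reveal the features of $B$ in order. Close a block as soon as $f$ equals $t$ on its items, and then start a new block. By subadditivity, $f(X_B)\ge jt$ forces $j$ blocks to close. Given the earlier blocks, the next one closes with probability at most $q(B)$. Hence
$$\Pr(f(X_B)\ge jt)\le q(B)^j.$$

Since $q(B)\le\frac12$, this gives $F(B)\le2t$. Deleting an item lowers $f$ by at most $1$, and only if the item lies in a fixed maximizing $A_a$. So Lemma 1 applies to $f(X_B)$, which proves the first part.

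In the second part $q(B)\le e^{-\lambda}$. The expectation is therefore at most $\sum_{j\ge0}e^{-\lambda j}e^{\lambda(j+1)/2}\le e^\lambda$. ∎

**Lemma 4.** *Put $J=11\sqrt{Lt/\lambda}+20t$. Suppose that Contain$(I)$ raises no alarm. Then:*

1. *The fingerprint has at most $J$ items, all with distinct features.*
2. *$|B|\le se^{-\lambda}$.*
3. *Each item of $I$ lies in the fingerprint, lies in $D$, or has its feature in $B$. The features of the fingerprint, the features of $D$, and the set $B$ are pairwise disjoint.*
4. *The items of any one feature in $D$ have total probability below $m/s$. For a middle class, $D=\emptyset$.*

**Proof.** The stopping rules ensure that an item of $I$ fails to enter $U$, or leaves it, only by entering the fingerprint or $D$. A feature that enters either is removed from $U$ permanently. In a middle class, every item has $p_e\ge m/s$. This proves parts 3 and 4 and the distinctness in part 1.

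Each addition to $T_0$ divides $\nu$ by more than $e^\kappa$, and $\nu(T_0)\ge1$ throughout. So $|T_0|\le L/\kappa$. For $j\ge1$, the set $T_j$ lies in one $A_a$, so
$$|T_j|-\tfrac1{16}\le\hat G_U(T_j)\le5t+\tfrac12|T_j|.$$
Thus $|T_j|\le10t$. The total size is at most $L/\kappa+10t(\kappa/\lambda+2)=J$.

It remains to prove part 2. By (2),
$$\sum_ep_e\,\nu(T_0\cup\{e\})=\sum_{a:\,T_0\subseteq A_a}p(A_a)\le h\,\nu(T_0).$$
So the first container has $p(U)\le he^\kappa\le me^\kappa$.

Consider one round. Let $U$ be the trimmed container, $n$ its number of features, $T=T_j$, and $U'$ the next container. Trimming ensures that $n/s\le p(U)/m$. For $e=(i,v)\in U\setminus T$, let $Y_{-i}$ be $Y$ without feature $i$, and put
$$\Delta_e=\mathbb E\big[f(Y_{-i}\cup T\cup\{e\})-f(Y_{-i}\cup T)\big].$$
If $e\in U'$, then $G_U(T\cup\{e\})-G_U(T)\ge\frac38$. Since $\Pr(Y\ne Y_{-i})\le\rho\le\frac18$, it follows that $\Delta_e\ge\frac14$.

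Let $a^*$ attain $f(Y\cup T)$. Only the deletion of an item of $A_{a^*}$ can lower this value. Therefore
$$\sum_{e\in Y\setminus T}\big[f(Y\cup T)-f((Y\cup T)\setminus\{e\})\big]\le|Y\cap A_{a^*}|\le f(Y).$$
The event $e\in Y$ has probability $\rho p_e$ and is independent of $Y_{-i}$. Taking expectations gives
$$\sum_{e\in U\setminus T}\rho\,p_e\Delta_e\le G_U(\emptyset)\le6t.$$
Consequently
$$p(U')\le24t/\rho=192\,t\max\{1,n/s\}\le e^{-\lambda}\max\{m,p(U)\}.$$
After $N$ rounds, $p(U)\le me^{-\lambda}$. The last trim then leaves at most $se^{-\lambda}$ features. ∎

**Lemma 5.** *There is an absolute constant $C$ with the following property. If some set $S^*$ of at most $s$ available features has $F(S^*)>Ct\Gamma\lambda_0/\ell$, then Search finds a useful set, except with an inverse-polynomial probability of our choice.*

**Proof.** We first show that an alarm leads to a useful set. At an alarm, $\mathbb E_QF(Q)\ge G_U(\emptyset)\ge4t$ and $\mathbb E|Q|\le s/8$. If no group of $Q$ is useful, Lemma 3 gives $F(Q)\le2t\lceil|Q|/s\rceil$, and this bound has mean at most $9t/4$. Always $F(Q)\le d$. So each thinning yields a useful group with probability at least $1/d$.

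Call $X$ *loud* if $f(X)\le6L$ and some witness in $X$ produces an alarm or a useful $B$. Call it *quiet* if $f(X)\le6L$ and it is not loud. If some $B_a$ is useful, or if $\Pr(\text{loud})>1/(6L)$, polynomially many draws suffice. Assume neither holds. We show that $F(S^*)=O(t\Gamma\lambda_0/\ell)$ for every $S^*$.

Loud outcomes contribute at most $1$ to $F(S^*)$. By (3), outcomes with $f(X)>6L$ contribute at most $6Le^{-6L}\,\mathbb Ee^{f(X)}\le1$. By subadditivity, it remains to bound the contribution of each class on quiet outcomes.

*The common class.* We have $|B_a|\le hs/m(\lambda_1)\le se^{-\lambda_1}$. By Lemma 3, this class contributes at most
$$\mathbb E\max_af(X_{B_a})\le\frac{2t}{\lambda_1}(L+\lambda_1)\le2t(\Gamma+1).$$

*Counting fingerprints.* Fix another class $\mathcal C$, with parameter $\lambda$, and put $\lambda'=\max\{\lambda,\lambda_0\}$. Let $\Lambda$ be the total probability of its items with features in $S^*$. We claim that $\Lambda\le e^{4\lambda'}$. Note that $192t\le L^2$.

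- For the rare class, $\Lambda\le\min\{s,\ b\,m(\lambda_0)\}\le e^{3\lambda_0}$.
- A nonempty middle class forces $s>e^{\lambda_0}$, so $\min\{b,s\}=b$. Then $\Lambda\le b\,m(2\lambda)\le e^{4\lambda}$.

Let $\mathcal T$ be the set of all fingerprints on features of $S^*$ that arise from a run with no alarm and with $B$ not useful. This set does not depend on $X$. Write $\mathbf T\subseteq X$ if all items of $\mathbf T$ are realized. Since $N+1\le J$,
$$\sum_{\mathbf T\in\mathcal T}\Pr(\mathbf T\subseteq X)\le\sum_{0\le j\le J}\frac{((N+1)\Lambda)^j}{j!}\le e^{4\lambda'J+N+1}\le e^{5\lambda'J}.$$

For $\mathbf T\in\mathcal T$, with its sets $B$ and $D$, put $Z_{\mathbf T}=f(X_B)+|X_{S^*}\cap D|$. If $X$ is quiet, apply Lemma 4 to the largest of the witnesses $X_{S^*}\cap A_a\cap\mathcal C$. This gives
$$f(X_{S^*}\cap\mathcal C)\le J+\max\{Z_{\mathbf T}:\mathbf T\in\mathcal T,\ \mathbf T\subseteq X\}.$$
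We set an empty maximum equal to $0$. By Lemma 4, the event $\mathbf T\subseteq X$ and the two summands of $Z_{\mathbf T}$ are mutually independent. Hence, if $\mathbb Ee^{\beta Z_{\mathbf T}}\le e^K$ for all $\mathbf T\in\mathcal T$, with $K\ge0$, the class contributes at most
$$J+\frac1\beta\ln\big(1+e^{5\lambda'J+K}\big)\le J+\frac{5\lambda'J+K+1}\beta.\tag{4}$$

*The rare class.* Here $m=192tL^{1/8}$ and $\mathbb E|X_{S^*}\cap D|\le m$. By the first part of Lemma 3, we may take $\beta=\ell/8$ and $K=194tL^{1/4}$. Since $J=O(t\Gamma)$, the bound (4) is $O(t\Gamma\lambda_0/\ell)$.

*The middle classes.* Here $D=\emptyset$ and $\lambda'=\lambda\ge\ell$. We may use the same $\beta$ and $K$. By the second part of Lemma 3, we may instead use $\beta=\lambda/(2t)$ and $K=\lambda$. So (4) is
$$O\big(J\min\{\lambda/\ell,\ t\}+tL^{1/4}/\ell\big).$$
With $x=\lambda/(t\ell)$, the definition of $J$ gives
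$$J\min\{\lambda/\ell,t\}\le11\,t\Gamma\min\{x^{1/2},x^{-1/2}\}+20\,t\lambda/\ell.$$
The parameter $\lambda$ doubles from one class to the next and stays below $\sqrt{L\ell}$. Both terms therefore sum geometrically to $O(t\Gamma)$. There are $O(\ell)$ classes, so the remaining terms sum to $O(tL^{1/4})=O(t\Gamma)$. ∎

**Proof of Theorem 1.** There are polynomially many randomized steps, so we may assume that all of them succeed. Let $S^*$ attain $V^*$, and put
$$H=\max\Big\{1,\ \max_{\omega,t}\tfrac\omega2F_\omega(S_{\omega,t})\Big\}.$$
We have $V(S)\ge\frac\omega2F_\omega(S)$ for every $S$, and $V(S_0)\ge\frac12$. So the returned set has value at least $2H/5$.

Fix a level. If the loop for $t$ ends without a failure, then $S_{\omega,t}$ is a disjoint union of useful sets of total size between $s/2$ and $s$. By independence,
$$F(S_{\omega,t})\ge t(1-e^{-1/8})\ge t/9.$$
By (3), this is impossible for $t=\lceil46L\rceil$. Let $t$ be the smallest target whose loop ends in failure. Subadditivity and Lemma 5 give
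$$F(S^*)\le F(S_{\omega,t})+Ct\Gamma\lambda_0/\ell.$$
Either $t=h$, or $F(S_{\omega,t-1})\ge t/18$. In both cases $\omega t=O(H)$. Hence $\omega F_\omega(S^*)=O(H\Gamma\lambda_0/\ell)$.

Summing over the $O(\ell)$ levels and using (1) and Lemma 2, we get $V^*=O(H\lambda_0\Gamma)$. If the nonzero weights are equal, at most one level contributes. The bounds $O(s)$ and $O(L/\ell)$ follow from the first inequality of Lemma 2. ∎

**Proof of Theorem 2.** Fit $\hat r$ to the records by least squares over the convex set
$$w\ge0,\qquad w_a^0+\sum_i\max_vw_a(i,v)\le1\quad\text{for all }a.$$
Rounding the parameters down to multiples of $\xi/(d+1)$ gives a uniform $\xi$-net of this class, of log-size $O(kdb\log(d/\xi))$. By Hoeffding's inequality, polynomially many records make the excess squared loss $O(\xi)$ with probability at least $19/20$. This excess equals
$$\sum_a\mathbb E\big[p_0(a\mid X)(\hat r(a,X)-\bar r(a,X))^2\big]\ \ge\ \eta\,\mathbb E\max_a(\hat r(a,X)-\bar r(a,X))^2.$$
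Take $\xi$ to be a small multiple of $\eta\varepsilon^2$. Then $\mathbb E\max_a|\hat r-\bar r|\le\varepsilon/4$.

With $O(d^2b/\varepsilon^2)$ records, the product of the empirical marginals is within total variation $\varepsilon/4$ of the law of $X$, with probability at least $19/20$. Every policy then has the same value in the true and fitted models up to $\varepsilon/2$. Run Algorithm 1 on the fitted model, and use that model's best policy on the returned features. ∎

**Proof of Theorem 3.** In Step A, replace $\mu$ by $\mu'=\max_a\max_{|S|\le s}\mathbb Ew_a(X_S)$, and replace $\emptyset$ by a set attaining $\mu'$. The proof of Lemma 2 gives $W(S_0)\ge\frac12$ and the same upper bounds, because it involves only sets of at most $s$ features.

At each level, delete from every $A_a$ the items with $sp_e\le h$. This lowers $F_\omega(S)$ by at most $2h$ when $|S|\le s$, and so lowers $\omega F_\omega(S)$ by at most $4$.

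Each $A_a$ contains at most one item per feature. If it still had $s$ items, their features would give action $a$ a mean greater than $\omega h/2=1$, contradicting $\mu'\le1$. So $|A_a|<s$, and therefore $\frac\omega2p(A_a)\le\mu'\le1$. This restores (2), and the proof of Theorem 1 applies with $W$ in place of $V$. ∎

**Proof of Theorem 4.** Take $s=b=r\ge3$ and $r^2$ features, each uniform on $[r]$. Call the first $r$ features *linked*. For each $z\in[r]^r$, create an action with reward $\frac1r\sum_{i\le r}\mathbb I(x_i=z_i)$. For each other feature $i$ and each $z\in[r]^r$, create an action with reward $\frac1r\mathbb I(x_i=z_1)$. Then $\ln k=\Theta(r\ln r)$, and the linked features give $V^*=1$.

All features have the same table up to renaming the actions. A filter therefore selects a uniformly random set, which contains one linked feature on average. By (1), a set with $j$ linked features has value at most $(j+2)/r$. So $\mathbb EV(S)\le3/r$. ∎

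**Proof of Theorem 5.** Let $G$ be an input to $\mathrm{PC}_\delta$. For an integer $4\le r\le\ln n$, put
$$u=\Big\lceil\sqrt{3\log_2r+4}\Big\rceil,\qquad\gamma=2^{-u^2},\qquad s=\Big\lceil\frac{u\log_2n}\gamma\Big\rceil,\qquad z=\Big\lceil\frac{2u}\delta\Big\rceil,\qquad d=\big\lceil2s\,n^{(1-\delta)z}\big\rceil.$$
Then $\gamma\le1/(16r^3)$, the budget $s$ is polylogarithmic in $n$, and $d\le n^z$ for large $n$.

Draw $d$ independent uniform $z$-tuples of vertices of $G$. Form a graph $G'$ on these draws, joining two when every entry of one is equal or adjacent to every entry of the other.

Give each vertex of $G'$ a binary feature, active with probability $p=2r/s\le1/r$. For each $r$-clique $a$ of $G'$, create an action with reward $\frac1r\sum_{i\in a}x_i$. Add zero-reward actions until $k=n^{zr}$. This construction takes time $k^{O(1)}$, and $\mu\le1/r$.

*Planted case.* The number of tuples inside the planted clique is binomial with mean at least $2s$. So with probability $1-o(1)$, the graph $G'$ has an $s$-clique $S$. By Chebyshev's inequality, at least $r$ of its features are active with probability at least $1-2/r\ge\frac12$. Hence $V(S)\ge W(S)\ge\frac12$.

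*Null case.* For $1\le j\le s$, the probability that some $j$ tuples cover at most $ju$ vertices is at most
$$d^jn^{ju}(ju/n)^{jz}\le\big[3s\,(su\,n^{-\delta/2})^z\big]^j.$$
These bounds sum to $o(1)$. Outside this event, Hall's theorem assigns to any $s$ tuples pairwise disjoint $u$-sets of their own entries. An edge of $G'$ forces the corresponding two $u$-sets to be completely joined in $G$.

For a fixed family of $s$ disjoint $u$-sets, the number of completely joined pairs is binomial with mean at most $\gamma s^2/2$. By Chernoff's bound, it reaches $3\gamma s^2$ with probability at most $2^{-3\gamma s^2}$. There are at most $n^{us}\le2^{\gamma s^2}$ such families. So with probability $1-o(1)$, every set of at most $s$ vertices of $G'$ spans at most $3\gamma s^2$ edges.

For any such set $S$, the probability that two adjacent features are both active is at most $3\gamma s^2p^2\le1/r$. When this does not happen, each action has at most one active feature in $S$. Therefore $W(S)\le2/r$ and $V(S)\le3/r$.

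*The test.* Suppose that $r\ge10\alpha(k)$. Run the algorithm and estimate the value of its output to within $1/(2r)$ by sampling. In the planted case this value is at least $5/r$ whenever the algorithm succeeds. In the null case it is at most $3/r$. A constant number of repetitions solves $\mathrm{PC}_\delta$ in time $k^{O(1)}$.

If $\alpha$ is bounded, take $r$ constant. Then $k=n^{O(1)}$, which proves part 1.

For part 2, fix $\zeta>0$ and take $r=\lceil\zeta\ln n/\sqrt{\ln\ln n}\rceil$. Then $z=\Theta(\sqrt{\ln\ln n})$ and $\ln k=\Theta(\zeta\ln^2n)$, with constants independent of $\zeta$ for large $n$. Hence $\sqrt{\ln k/\ln\ln k}=\Theta(r/\sqrt\zeta)$, and so $\alpha(k)=o(r)$. The test applies for large $n$ and takes time $n^{O(\zeta\log n)}$. Since $\zeta$ was arbitrary, this proves part 2. ∎
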